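# Radial Basis Function Networks and Complexity Regularization for Almost Every Regression Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— Complexity regularized radial basis function networks with bounded total weight approach the smallest risk available in their class at rate $(\log n/n)^{1/2}$, and in the worst case the exponent can be improved only slightly. We ask what happens for a typical regression function, which lies outside the class. For the Gaussian kernel and almost every continuous regression function, in the sense of prevalence, the best approximation from the class is itself a finite network. The rate is then $\log n/n$ in every dimension. For an arbitrary kernel of bounded variation and almost every continuous regression function, the rate is at most $n^{-(d+1)/(2d)}$ up to logarithms, which no estimate can guarantee uniformly. For the window kernel we exhibit random regression functions that attain this exponent in dimensions two and three. The upper bounds follow from one inequality for the index of resolvability of a randomly perturbed target.**

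***Index Terms*— Complexity regularization, convergence rates, misspecification, prevalence, radial basis functions.**

## I. Introduction

A neural network is seldom an exact model of the data it is trained on. A learning method is therefore judged by how fast its risk approaches the smallest risk that its networks can achieve. Following work of Barron [1] and Lee *et al.* [2] on sigmoidal networks, Krzyżak and Linder [3] studied this problem for radial basis function (RBF) networks with a kernel of bounded variation and bounded total output weight. They compare the complexity regularized estimate with the projection $\bar f$ of the regression function $f^*$ onto the closure of the class. For squared loss their bound yields the rate $(\log n/n)^{1/2}$.

Later improvements concern the worst case. For perceptron networks, the approximation bound of Makovoz [4] leads to the exponent $(d+1)/(2d+1)$. The entropy bounds of Siegel and Xu [5], combined with [6], show that no estimate has a better exponent uniformly over the class. Since half-spaces are limits of balls, the same obstruction applies to RBF networks with the window kernel. When the model is correct, the worst case can also be the typical one: Fraysse [7] showed that standard estimates converge at the minimax rate for almost every function in a Besov space. In the other direction, Fang and Guntuboyina [8] showed that misspecification can reduce the low-noise risk of least squares over a finite-dimensional polyhedron. There the gain is in the constant.

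In this paper we ask how many nodes $\bar f$ has for a typical $f^*$. With finitely many observations, some optimal network is finite, with a size bound that grows with the sample [9], [10]. This says nothing about the population problem. There, finiteness of the optimum has been taken as an assumption [11] or obtained by replacing the weight constraint with a nonconvex penalty [12].

We show that for smooth kernels the convex constraint already makes $\bar f$ finite for almost every $f^*$. For all kernels of bounded variation, $\bar f$ is typically much easier to approximate than a worst-case member of the class. The estimate of [3] exploits both facts without modification.

Our method is to perturb an arbitrary target at random, as in smoothed analysis [13]. We use Stein's identity [14] and the known relation between the divergence of a projection and the dimension of a face [15]. Related Gaussian smoothing estimates are used in online optimization [16]. The new step is to apply the identity twice, to two different Gaussian vectors, so that one quantity controls both the size and the error of an approximating network.

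Section II sets up the problem. Section III states the general inequality, and Section IV proves it. Section V gives the upper and lower bounds for RBF networks, whose proofs are in the Appendixes.

## II. Problem Formulation

Let $Y$ be a bounded random variable. Let $X$ have distribution $\mu$ with a bounded density $\rho$ that vanishes outside a closed ball $\Omega\subset(0,1)^d$. The networks below are invariant under affine changes of variable, so the position and size of $\Omega$ are immaterial. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and put

$$J(f)=\mathbf E(f(X)-Y)^2,\qquad f^*(x)=\mathbf E(Y\mid X=x).$$

Fix $b>0$ and a kernel $K:[0,\infty)\to[-1,1]$ of bounded variation. A *unit* is a function $K(q(x))$, where $q(x)=(x-c)^\top A(x-c)$ and $A$ is nonnegative definite. Let

$$\mathcal F_k=\Big\{w_0+\sum_{i=1}^k w_iK(q_i(x)):\ \sum_{i=0}^k|w_i|\le b\Big\}.$$

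The union $\mathcal F$ of these classes is convex. Let $\bar{\mathcal F}$ be its closure in $L^2(\mu)$, and let $\bar f$ be the point of $\bar{\mathcal F}$ nearest to $f^*$. For $f\in\bar{\mathcal F}$ we have

$$\langle f^*-\bar f,f-\bar f\rangle\le0,\qquad \|f-\bar f\|^2\le J(f)-J(\bar f).\tag{1}$$

Let $J_n$ be the empirical squared loss on $n\ge2$ independent copies of $(X,Y)$. Put $t_n=\lambda\log n/n$, where $\lambda$ is a sufficiently large constant depending on $d$, $b$, $K$ and the bound on $Y$. The complexity regularized estimate $f_n$ and its size $k_n$ minimize

$$J_n(f)+t_nk,\qquad k\ge1,\ f\in\mathcal F_k.$$

As in [3], minimizers are assumed to exist. Define the approximation error and the index of resolvability by

$$a_k=\inf_{f\in\mathcal F_k}J(f)-J(\bar f),\qquad R(t)=\min_{k\ge1}(a_k+tk).$$

The estimation bound of [3] gives (see Appendix A)

$$\mathbf EJ(f_n)-J(\bar f)+t_n\mathbf Ek_n\le C\,R(t_n).\tag{2}$$

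Since $a_k=\operatorname{dist}^2(f^*,\mathcal F_k)-\operatorname{dist}^2(f^*,\mathcal F)$, the function $R$ depends on the distribution only through $\mu$ and $f^*$. We fix $\mu$, $K$ and $b$, and let $f^*$ vary in the Hölder space $C^\beta(\Omega)$, $\beta\ge0$. The case $\beta=0$ is the space of continuous functions.

*Definition 1 ([17]):* A Borel subset of a Banach space is *shy* if some compactly supported probability measure gives measure zero to all its translates. A property holds for *almost every* element if it holds outside a shy set.

Countable unions of shy sets are shy. In finite dimensions, shy sets are the Borel sets of Lebesgue measure zero [17].

Throughout, $C$ and $c$ denote positive constants that may change from line to line. In statements about almost every $f^*$, the constants may depend on $f^*$.

## III. Resolvability Bounds Through Random Perturbation

The main inequality does not use the form of the units. Let $\mathcal D$ be a nonempty bounded subset of a separable real Hilbert space. Let $\mathcal G_k$ consist of the convex combinations of at most $k$ elements of $\mathcal D$. For a target $h$ define

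$$a_k(h,\mathcal D)=\operatorname{dist}^2(h,\mathcal G_k)-\operatorname{dist}^2(h,\operatorname{conv}\mathcal D),$$

$$R(t,h,\mathcal D)=\min_{k\ge1}\big(a_k(h,\mathcal D)+tk\big).$$

Consider a Gaussian perturbation $Z=\sum_j\xi_j\phi_j$, where the $\xi_j$ are independent standard normal variables and $\sum_j\|\phi_j\|^2<\infty$. For $t>0$ it determines the norm

$$|g|_t^2=\inf_{u\in\ell^2}\Big(\sum_ju_j^2+\frac1t\Big\|g-\sum_ju_j\phi_j\Big\|^2\Big).$$

Let $N(\epsilon,\mathcal D,|\cdot|_t)$ be the least number of $\epsilon$-balls in this norm, with arbitrary centers, that cover $\mathcal D$. Put

$$I(t)=\int_0^\infty\sqrt{\log N(\epsilon,\mathcal D,|\cdot|_t)}\,d\epsilon.$$

*Theorem 1:* There is a universal constant $C_0$ such that, for every $h_0$ and every $t>0$,

$$\mathbf E\,R(t,h_0+Z,\mathcal D)\le t\,\big(1+C_0I(t)\big).$$

The bound does not depend on $h_0$, which is what Definition 1 requires. Letting $t$ tend to zero gives a bound on the size of the best approximation.

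*Corollary 1:* Let $k^*$ be the least $k$ such that the projection of $h_0+Z$ onto $\overline{\operatorname{conv}}\,\mathcal D$ lies in the closure of $\mathcal G_k$, with $k^*=\infty$ if there is none. Then

$$\mathbf Ek^*\le1+C_0\sup_{t>0}I(t).$$

## IV. Proofs

*Proof of Theorem 1:* Suppose first that $\mathcal D$ is finite. Let $V$ be its linear span and $\Pi$ the orthogonal projection onto $V$. Let $P$ map each point of $V$ to the nearest point of the polytope $\operatorname{conv}\mathcal D$. The map $P$ is bounded and Lipschitz.

For each face $F$, the points that $P$ sends into the relative interior of $F$ form a convex set, on which $P$ agrees with the orthogonal projection onto the affine hull of $F$. Hence, for almost every $y\in V$, the divergence $\operatorname{div}P(y)$ equals the dimension of the smallest face containing $P(y)$.

Put $h=h_0+Z$. Let $W$ be a standard normal vector in $V$, independent of $Z$, and define

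$$y=\Pi h+\sqrt t\,W,\qquad D=\operatorname{div}P(y).$$

By Carathéodory's theorem, $P(y)\in\mathcal G_{D+1}$ almost surely. The point of the polytope nearest to $h$ is $\bar g=P(\Pi h)$. Expanding the inequality $\|P(y)-y\|^2\le\|\bar g-y\|^2$ gives

$$\|P(y)-h\|^2-\|\bar g-h\|^2\le2\sqrt t\,\langle W,P(y)-\bar g\rangle.$$

Therefore

$$R(t,h,\mathcal D)\le t(D+1)+2\sqrt t\,\langle W,P(y)-\bar g\rangle.$$

The vector $\bar g$ is independent of $W$. Stein's identity (Lemma 1), applied conditionally on $Z$, gives $\mathbf E\langle W,P(y)\rangle=\sqrt t\,\mathbf ED$. Thus

$$\mathbf ER(t,h,\mathcal D)\le t(1+3\mathbf ED).\tag{3}$$

We now compute $\mathbf ED$ again, without conditioning. The vector $y$ is normal with mean $\Pi h_0$ and covariance $S$, where

$$\langle v,Sv\rangle=\sum_j\langle\phi_j,v\rangle^2+t\|v\|^2,\qquad v\in V.$$

For $g\in V$ let $G_g=\langle g,S^{-1}(y-\Pi h_0)\rangle$. Since $P(y)\in\operatorname{conv}\mathcal D$, Lemma 1 gives

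$$\mathbf ED=\mathbf E\langle P(y),S^{-1}(y-\Pi h_0)\rangle\le\mathbf E\max_{g\in\mathcal D}G_g.\tag{4}$$

To bound the variance of $G_g$, put $v=S^{-1}g$, so that $\mathbf EG_g^2=\langle g,v\rangle=\langle v,Sv\rangle$. For any $u\in\ell^2$,

$$\langle g,v\rangle=\sum_ju_j\langle\phi_j,v\rangle+\Big\langle g-\sum_ju_j\phi_j,\ v\Big\rangle.$$

Applying the Cauchy–Schwarz inequality and taking the infimum over $u$, we get $\langle g,v\rangle\le|g|_t\langle v,Sv\rangle^{1/2}$. Hence $\mathbf EG_g^2\le|g|_t^2$. As $G_g$ is linear in $g$, Dudley's inequality (Lemma 2) bounds (4) by $CI(t)$. Together with (3), this proves the theorem for finite $\mathcal D$.

In general, choose increasing finite sets $\mathcal D^{(m)}\subset\mathcal D$ whose union is dense in $\mathcal D$. Their covering numbers do not exceed those of $\mathcal D$, and

$$R(t,h,\mathcal D)\le R(t,h,\mathcal D^{(m)})+\operatorname{dist}^2(h,\operatorname{conv}\mathcal D^{(m)})-\operatorname{dist}^2(h,\operatorname{conv}\mathcal D).$$

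The expectation of the last difference tends to zero by dominated convergence. □

*Proof of Corollary 1:* As in (1), $a_k(h,\mathcal D)=0$ exactly when the projection of $h$ lies in the closure of $\mathcal G_k$. Hence

$$R(t,h,\mathcal D)/t=\min_k\big(k+a_k(h,\mathcal D)/t\big)$$

increases to $k^*$ as $t$ decreases to zero. Apply Theorem 1 and monotone convergence. □

## V. RBF Networks

From now on $\mathcal D$ consists of the constants $\pm b$ and the functions $\pm bK(q)$. Then $\operatorname{conv}\mathcal D=\mathcal F$ and $\mathcal G_k\subset\mathcal F_k$, so $R(t)\le R(t,f^*,\mathcal D)$.

The functions $\psi_j(x)=\cos(2\pi j^\top x)+\sin(2\pi j^\top x)$, $j\in\mathbb Z^d$, form an orthonormal basis on the unit cube. We use the perturbation

$$Z_\beta=\sum_{j\in\mathbb Z^d}\sigma_j\xi_j\psi_j,\qquad \sigma_j=\frac{(2+|j|)^{-\kappa}}{\log^2(2+|j|)},\qquad\kappa=\beta+\frac d2.\tag{5}$$

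It belongs to $C^\beta(\Omega)$ almost surely. The next two theorems are proved in Appendix B.

*Theorem 2:* Let $K$ be any kernel of bounded variation, let $\beta\ge0$, and put

$$\alpha=\frac12+\frac1{2(d+2\beta)}.$$

For almost every $f^*\in C^\beta(\Omega)$, as $t\to0$ and $n\to\infty$,

$$R(t)=O\big(t^\alpha\log^5(1/t)\big),\qquad \mathbf EJ(f_n)-J(\bar f)=O\big(n^{-\alpha}\log^6n\big).\tag{6}$$

For each $f_0\in C^\beta(\Omega)$, the same holds for almost all realizations of $f^*=f_0+Z_\beta$.

The expectation in (6) is over the training data, with $f^*$ fixed. For continuous regression functions the exponent is $(d+1)/(2d)$. It exceeds $(d+1)/(2d+1)$ whenever $\beta<(d+1)/2$.

### A. Smooth Kernels

Since the matrices $A$ are unrestricted, even a smooth kernel produces arbitrarily narrow units. When $f^*\notin\bar{\mathcal F}$, however, very narrow units are too weakly correlated with the residual $f^*-\bar f$ to receive any weight. The smoothness of the kernel then improves the rate.

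*Theorem 3:* Suppose in addition that $K$ is nonconstant, that $|K(\infty)|<1$, and that $K$ is of class $C^s$, $s>0$, on every compact interval of $[0,\infty)$. For almost every $f^*\in C^\beta(\Omega)$, either $f^*\in\bar{\mathcal F}$ or the following hold.

1. If $s\le\beta+d/2$, then (6) holds with $\alpha=\frac12+\frac{s}{d+2\beta}$.
2. If $s>\beta+d/2$, then $\bar f$ lies in the closure of $\mathcal F_k$ for some finite $k$, and

$$\mathbf EJ(f_n)-J(\bar f)=O\Big(\frac{\log n}n\Big),\qquad \mathbf Ek_n=O(1).$$

For $\beta=0$ the alternative $f^*\in\bar{\mathcal F}$ occurs only on a shy set. For the Gaussian kernel $K(r)=e^{-r}$ the classes $\mathcal F_k$ are closed, so in case 2 the function $\bar f$ is a finite network.

*Remark:* The word "almost" cannot be dropped, even for the Gaussian kernel. Let $d\ge2$, let $\mu$ be uniform on $\Omega$, and move the center of $\Omega$ to the origin. If $f^*$ is radial, so is $\bar f$, by uniqueness. Suppose that $\bar f$ is also a finite network. Distinct Gaussian units are linearly independent and the rotation group is connected, so every node is radial. Thus $\bar f$ belongs to the closed convex hull $\mathcal R$ of the functions $\pm be^{-a|x|^2}$, $a\ge0$.

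By Montel's theorem, each member of $\mathcal R$ extends to a bounded holomorphic function of $z=|x|^2$ on $\operatorname{Re}z>0$. For $c\ne0$, the rotational average $g\in\bar{\mathcal F}$ of $be^{-|x-c|^2}$ is a nonzero multiple of

$$e^{-z}z^{-\nu/2}I_\nu(2|c|\sqrt z),\qquad \nu=d/2-1,$$

where $I_\nu$ is the modified Bessel function. This is unbounded on the line $\operatorname{Re}z=1$, so $g\notin\mathcal R$. Choose a continuous radial $r$ with $\langle r,g\rangle>\sup_{f\in\mathcal R}\langle r,f\rangle$. For large $M$, the target $f^*=Mr$ lies outside $\bar{\mathcal F}$ and is closer to $g$ than to $\mathcal R$. Its projection is therefore not a finite network.

### B. The Window Kernel

A jump in the kernel can destroy finiteness altogether. The following theorem, proved in Appendix C, also determines the exact exponent for the perturbations (5) in low dimensions.

*Theorem 4:* Let $K$ be the indicator of $[0,1]$. Suppose that $\rho\in C^\infty(\mathbb R^d)$ is positive in the interior of $\Omega$.

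1. For every continuous $f^*$, either $\bar f$ is constant or $a_k>0$ for all $k$.
2. Suppose that $\gamma=\beta+(d+1)/2$ satisfies $1<\gamma\le2$, and let $f_0\in C^2(\Omega)$. For almost all realizations of $f^*=f_0+Z_\beta$, either $\bar f$ is constant or

$$a_k=k^{-\gamma/(\gamma-1)+o(1)},\qquad \mathbf EJ(f_n)-J(\bar f)=n^{-\alpha+o(1)},$$

where $\alpha=\gamma/(2\gamma-1)$ is the exponent of Theorem 2.

For $\beta=0$ this gives $n^{-3/4+o(1)}$ when $d=2$ and $n^{-2/3+o(1)}$ when $d=3$.

The constant alternative cannot occur if $f^*$ is nonconstant and $|\mathbf EY|<b$. Indeed, a constant $\bar f$ would then equal $\mathbf EY$, leaving some weight unused. By (1) the residual would be orthogonal to the indicator of every ball, and hence zero.

Part 1 resembles the fact that total variation denoising creates no new jumps [18]. For $d=1$, part 2 is close in spirit to the results of Sinai [19] and Molchan [20] on convex minorants of integrated Gaussian processes.

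## VI. Conclusion

The rate at which complexity regularization approaches the best RBF network is typically better than worst-case bounds suggest. For sufficiently smooth decaying kernels and almost every continuous regression function, finitely many nodes suffice and the rate is $\log n/n$. For kernels of bounded variation the typical exponent is at least $(d+1)/(2d)$. The estimate needs no knowledge of which case applies.

Our lower bound concerns the complexity regularized estimate and the perturbations (5) with $\beta+(d+1)/2\le2$. We have not determined the exact exponent in higher dimensions. Nor have we excluded that a different perturbation gives a better exponent for almost every function.

## Appendix A

*Lemma 1 ([14]):* Let $y$ be a normal vector in a Euclidean space $V$, with mean $m$ and invertible covariance $S$. If $P:V\to V$ is bounded and Lipschitz, then

$$\mathbf E\operatorname{div}P(y)=\mathbf E\langle P(y),S^{-1}(y-m)\rangle.$$

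*Lemma 2 ([21]):* Let $(G_g)_{g\in\mathcal D}$ be a separable centered Gaussian process indexed by a subset of a normed space, with $\mathbf E(G_g-G_{g'})^2\le|g-g'|^2$. Then, with a universal constant $C$,

$$\mathbf E\sup_gG_g\le C\int_0^\infty\sqrt{\log N(\epsilon,\mathcal D,|\cdot|)}\,d\epsilon.$$

Put $H(f)=J(f)-J(\bar f)$ and $H_n(f)=J_n(f)-J_n(\bar f)$. The next lemma consists of Lemma 4 of [3] and the deviation bound in the proof of Theorem 2 there, applied with penalty $t_nk/2$. That bound rests on [2].

*Lemma 3 ([3]):* There are constants $A_1,A_2$ such that, for $0<\epsilon\le1$, every empirical $l_1$ covering number of $\mathcal F_k$ is at most $(A_1/\epsilon)^{A_2k}$. If $\lambda$ is large enough, then

$$T_n=\sup_{k\ge1}\sup_{f\in\mathcal F_k}\big(H(f)-2H_n(f)-t_nk\big)$$

satisfies $\mathbf P\{T_n>u\}\le6e^{-nu/C}$ for all $u>0$.

To derive (2), note that for every $k$ and $f\in\mathcal F_k$,

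$$H(f_n)+t_nk_n\le2\big(H_n(f_n)+t_nk_n\big)+T_n\le2\big(H_n(f)+t_nk\big)+T_n.$$

Take expectations and then the infimum over $k$ and $f$. The remainder satisfies $\mathbf ET_n\le C/n\le CR(t_n)$, since $R(t_n)\ge t_n$.

Let $\|\cdot\|_2$ denote the $L^2$ norm for Lebesgue measure on the unit cube. By the law of large numbers, a uniform bound on empirical packing numbers also holds for that measure. Since $\mathcal D\subset\mathcal F_1$ is uniformly bounded, Lemma 3 gives

$$\log N(\epsilon,\mathcal D,\|\cdot\|_2)\le C\log(2+1/\epsilon).\tag{7}$$

## Appendix B

We first check that (5) can be used in Definition 1. Its block with $2^l\le2+|j|<2^{l+1}$ is a trigonometric polynomial of degree $O(2^l)$ and pointwise variance $O(2^{-2l\beta}l^{-4})$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a grid of $O(2^{ld})$ points. Its expected supremum norm is therefore $O(2^{-l\beta}l^{-3/2})$. A second use of Bernstein's inequality shows that its expected $C^\beta$ norm is $O(l^{-3/2})$.

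Thus the series of blocks converges almost surely in a separable subspace of $C^\beta(\Omega)$, and some compact set has positive probability. Conditioning on that set shows that a Borel set is shy if $f_0+Z_\beta$ avoids it almost surely for every $f_0$. The exceptional sets below are Borel, because each $a_k$ is continuous in $f^*$.

Fix a smooth function $\chi$ with compact support in $(0,1)^d$ and equal to one near $\Omega$. Write $\hat g_j=\int\chi g\psi_j\,dx$.

*Lemma 4:* Suppose that a subset $\mathcal D'\subset\mathcal D$ satisfies, for some $s>0$,

$$\sum_{|j|\ge L}\hat g_j^2\le CL^{-2s},\qquad L\ge1,\ g\in\mathcal D'.\tag{8}$$

Let $I(t)$ be the entropy integral of $\mathcal D'$ for the perturbation $Z_\beta$. If $s>\kappa$, then $\sup_tI(t)<\infty$. If $s\le\kappa$ and $\alpha=1/2+s/(2\kappa)$, then for every $f_0$, almost surely,

$$R(t,f_0+Z_\beta,\mathcal D')=O\big(t^\alpha\log^5(1/t)\big).$$

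*Proof:* In the definition of $|g|_t$, take $u_j=\hat g_j/\sigma_j$ if $\sigma_j^2\ge t$, and $u_j=0$ otherwise. Since $\rho$ is bounded,

$$|g|_t^2\le C\sum_j\min(\sigma_j^{-2},t^{-1})\,\hat g_j^2.\tag{9}$$

Suppose that $s>\kappa$, and choose $\theta\in(0,1)$ with $s(1-\theta)>\kappa$. If $g,g'\in\mathcal D'$ and $\delta=\|g-g'\|_2$, then (8) and (9) give

$$|g-g'|_t^2\le C\sum_{l\ge1}2^{2l\kappa}l^4\min(\delta^2,2^{-2ls})\le C\delta^{2\theta},$$

uniformly in $t$. By (7), $I(t)$ is bounded.

Now let $s\le\kappa$ and $t\le1/2$. Splitting the sum at $2^l=t^{-1/(2\kappa)}$, we find for $g\in\mathcal D'$ that

$$|g|_t^2\le C\sum_{l\ge1}\min(2^{2l\kappa}l^4,t^{-1})\,2^{-2ls}\le Ct^{2\alpha-2}\log^5(1/t).$$

Also $|\cdot|_t\le Ct^{-1/2}\|\cdot\|_2$, so (7) gives

$$\log N(\epsilon,\mathcal D',|\cdot|_t)\le C\log\Big(2+\frac1{\epsilon\sqrt t}\Big).$$

Integrating up to the radius just found yields $I(t)\le Ct^{\alpha-1}\log^3(1/t)$. By Theorem 1,

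$$\mathbf ER(t,f_0+Z_\beta,\mathcal D')\le Ct^\alpha\log^3(1/t).$$

Markov's inequality and the Borel–Cantelli lemma give the claim along $t=2^{-i}$. Monotonicity of $R$ in $t$ gives it for all small $t$. □

*Proof of Theorem 2:* On any line, $q$ has at most two monotone pieces, so the variation of $K(q)$ is at most twice that of $K$. Regard $\chi g$ as a periodic function. For every coordinate vector $e_i$ it follows that

$$\|(\chi g)(\cdot+he_i)-\chi g\|_2^2\le Ch,\qquad g\in\mathcal D,\ 0<h\le1.$$

By Parseval's identity, $\sum_j\sin^2(\pi j_ih)\,\hat g_j^2\le Ch$. Averaging over $0<h<1/L$ and summing over $i$ proves (8) for all of $\mathcal D$, with $s=1/2\le\kappa$. Lemma 4 and (2) finish the proof. □

For Theorem 3 we must discard the narrow units. Let $|q|$ be the Euclidean norm of the coefficients of the polynomial $q$. Let $\mathcal D_M$ consist of $\pm b$ and the functions $\pm bK(q)$ with $|q|\le M$.

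*Lemma 5:* Under the assumptions of Theorem 3, if $f^*\notin\bar{\mathcal F}$, then $\bar f\in\overline{\operatorname{conv}}\,\mathcal D_M$ for some integer $M$.

*Proof:* Put $r=f^*-\bar f\ne0$. By (1),

$$\eta:=\sup_{g\in\mathcal D}\langle r,g\rangle=\langle r,\bar f\rangle.$$

The span of $\mathcal D$ contains every function $K((a^\top x+a_0)^2)$. Ridge functions generated by a continuous nonpolynomial activation span a dense subspace of $C(\Omega)$ [22]. Hence $\eta>0$.

If $|q_m|\to\infty$, then along a subsequence $q_m/|q_m|$ converges to a nonzero nonnegative polynomial, and so $q_m\to\infty$ almost everywhere. It follows that $K(q)\to K(\infty)$ in $L^2(\mu)$ as $|q|\to\infty$. Since $\pm b\in\mathcal D$,

$$\limsup_{|q|\to\infty}|\langle r,bK(q)\rangle|\le|K(\infty)|\,\eta<\eta.$$

Thus there are $M$ and $\delta>0$ such that $\langle r,g\rangle\le\eta-\delta$ on $\mathcal D\setminus\mathcal D_M$. In any sequence of convex combinations converging to $\bar f$, the total weight on $\mathcal D\setminus\mathcal D_M$ must tend to zero. □

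*Proof of Theorem 3:* The functions $\chi g$, $g\in\mathcal D_M$, are bounded in $C^s$. By Jackson's theorem, $\mathcal D_M$ satisfies (8). For fixed $f_0$, apply Lemma 4 to every $\mathcal D_M$, together with Corollary 1 when $s>\kappa$. The conclusions hold almost surely for all integers $M$ at once.

If $f^*=f_0+Z_\beta\notin\bar{\mathcal F}$, choose $M$ by Lemma 5. Then $\bar f$ is also the projection of $f^*$ onto $\overline{\operatorname{conv}}\,\mathcal D_M$, so $a_k\le a_k(f^*,\mathcal D_M)$. In case 1 this gives the stated bound on $R$. In case 2 it gives $a_k=0$ for some $k$, and hence $R(t)\le kt$. The statistical bounds follow from (2).

Next let $\beta=0$. By (7), $\bar{\mathcal F}$ is compact in $L^2(\mu)$. The unit ball of $C(\Omega)$ is not precompact there, since $\psi_j\to0$ weakly while $\|\psi_j\|\to1$. Hence the closed sets $m\bar{\mathcal F}\cap C(\Omega)$, $m\ge1$, are nowhere dense in $C(\Omega)$. By Baire's theorem, some continuous $h$ belongs to none of them. Every line parallel to $h$ meets $\bar{\mathcal F}$ at most once. The uniform distribution on the segment from $0$ to $h$ therefore shows that $\bar{\mathcal F}\cap C(\Omega)$ is shy.

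Finally, every sequence of Gaussian units has a subsequence converging in $L^2(\mu)$ either to zero or to $e^{-p}$, where $p$ is a nonnegative polynomial of degree at most two. Such a $p$ has the form $(x-c)^\top A(x-c)+a$ with $a\ge0$. The limit is thus a unit multiplied by a number in $[0,1]$, and $\mathcal F_k$ is closed. □

## Appendix C

We prove Theorem 4 by showing that $\bar f$ is too regular to be approximated quickly by step functions. The regularity comes from comparing $\bar f$ with its translates, as in the classical method of difference quotients.

Choose networks converging to $\bar f$ in $L^2(\mu)$, and extend $\bar f$ to $\mathbb R^d$ as a weak-star limit in $L^\infty$ of a subsequence. Put

$$\delta_vg=g(\cdot+v)+g(\cdot-v)-2g,\qquad\omega(v)=\sup_{g\in\mathcal D}\Big|\int\rho f^*\,\delta_vg\,dx\Big|.$$

*Lemma 6:* We have $\|\bar f(\cdot+v)-\bar f\|^2\le2\omega(v)+C|v|^2$.

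*Proof:* The class $\mathcal F$ is translation invariant and $\bar{\mathcal F}$ is weakly closed. Hence $\bar f(\cdot\pm v)\in\bar{\mathcal F}$. Adding the two corresponding inequalities (1) gives

$$-\int\rho\bar f\,\delta_v\bar f\le-\int\rho f^*\,\delta_v\bar f\le\omega(v).$$

Now integrate the identity

$$(\bar f(\cdot+v)-\bar f)^2+(\bar f(\cdot-v)-\bar f)^2=\delta_v(\bar f^2)-2\bar f\,\delta_v\bar f$$

against $\rho$. The first term on the right contributes $\int\bar f^2\,\delta_v\rho=O(|v|^2)$. □

For a function $u$ on $[0,1]$, write

$$m_l(u)^2=\int_0^{1-2^{-l}}\big(u(y+2^{-l})-u(y)\big)^2dy.$$

*Lemma 7:* Let $p>1$. Suppose that $\varphi\in L^2[0,1]$ has essential oscillation at least $\eta>0$ and satisfies $m_l(\varphi)^2\le B2^{-lp}$ for all $l\ge1$. Then every measurable function $\zeta$ taking at most $N$ values satisfies

$$\int_0^1(\varphi-\zeta)^2\ge c\,N^{-p/(p-1)},$$

where $c$ depends only on $p$, $B$ and $\eta$.

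*Proof:* The averages of a function $u$ on adjacent dyadic intervals of length $2^{-l}$ differ by at most $2^{l/2}m_l(u)$. It follows that the dyadic averages of $\varphi$ converge uniformly to a continuous version of $\varphi$. Telescoping the averages also gives, for every $u$ and $l\ge0$,

$$\|u\|_\infty\le2^{l/2}\|u\|_2+\sum_{i>l}2^{i/2}m_i(u).\tag{10}$$

The range of $\varphi$ contains $2N$ disjoint open intervals of length $\eta/(2N)$. Choose $N$ of them that contain no value of $\zeta$. Let $u_a(y)$ be the distance from $\varphi(y)$ to the complement of the $a$th chosen interval. Then

$$\|u_a\|_\infty=\frac\eta{4N},\qquad\sum_au_a^2\le(\varphi-\zeta)^2,\qquad\sum_am_i(u_a)^2\le m_i(\varphi)^2.$$

The last inequality holds because $\sum_a|u_a(y)-u_a(y')|\le|\varphi(y)-\varphi(y')|$. Apply (10) to each $u_a$ and take the Euclidean norm over $a$:

$$\frac\eta{4\sqrt N}\le2^{l/2}\|\varphi-\zeta\|_2+\sqrt B\sum_{i>l}2^{-i(p-1)/2}.$$

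Take the least $l\ge0$ for which the last term is at most $\eta/(8\sqrt N)$. Then $2^l\le CN^{1/(p-1)}$ and $\|\varphi-\zeta\|_2^2\ge2^{-l}\eta^2/(64N)$. □

*Proof of Theorem 4:* Suppose that $\bar f$ is not constant. Then it is not almost everywhere constant on some closed axis-parallel cube $Q$, of dyadic side length, in the interior of $\Omega$. On $Q$ the density $\rho$ is bounded below. For some coordinate vector $e$, the restriction of $\bar f$ is nonconstant on a set of positive measure of the segments that cross $Q$ parallel to $e$. On each such segment, a member of $\mathcal F_k$ agrees almost everywhere with a step function having at most $2k+1$ pieces.

For part 1, let $v=he$ with $h\to0$. We have

$$\int\rho f^*\,\delta_vg=-\int\big((\rho f^*)(\cdot+v)-\rho f^*\big)\big(g(\cdot+v)-g\big).$$

The first factor tends uniformly to zero. The second has $L^1$ norm $O(h)$ on the unit cube, uniformly over $\mathcal D$. Thus $\omega(he)=o(h)$, and Lemma 6 gives $\|\bar f(\cdot+he)-\bar f\|^2=o(h)$.

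If $a_k=0$, then on almost every segment $\bar f$ is an $L^2$ limit of step functions with at most $2k+1$ pieces, and hence is such a function itself. A nonconstant step function $\varphi$ satisfies

$$\liminf_{h\to0}\frac1h\int(\varphi(y+h)-\varphi(y))^2dy>0.$$

Fatou's lemma now gives a contradiction.

For part 2, the contribution of $f_0$ to $\omega(v)$ is $O(|v|^2)$, since $\rho f_0\in C^2$. The contribution of $Z_\beta$ is the supremum of the centered Gaussian process

$$G_g=\int\rho Z_\beta\,\delta_vg\,dx,\qquad g\in\mathcal D.$$

For small $v$ we have $\rho\,\delta_vg=\rho\,\delta_v(\chi g)$. Multiplication by the smooth function $\rho$ is bounded on the periodic Sobolev space of order $-\kappa$. Using (8) with $s=1/2$, and $2\kappa+1=2\gamma\le4$, we obtain

$$\begin{aligned}\mathbf EG_g^2&\le C\sum_j(2+|j|)^{-2\kappa}\min(1,|j||v|)^4\,\hat g_j^2\\&\le C\sum_{l\ge1}2^{-2l\gamma}\min(1,2^l|v|)^4\le C|v|^{2\gamma}\log(1/|v|).\end{aligned}$$

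The first line also gives $\mathbf E(G_g-G_{g'})^2\le C\|g-g'\|_2^2$. By Lemma 2 and (7),

$$\mathbf E\,\omega(v)\le C|v|^\gamma\log(1/|v|).$$

Lemma 6 now shows that, almost surely, for every coordinate vector $e$ and every $p\in(1,\gamma)$,

$$\sum_{l\ge1}2^{lp}\,\|\bar f(\cdot+2^{-l}e)-\bar f\|^2<\infty.$$

Fix such a realization, for which (6) also holds. By Fubini's theorem, the hypotheses of Lemma 7 hold after rescaling, with common constants $B$ and $\eta$, on a set of segments of positive measure. Integrating its conclusion over these segments and using (1), we get

$$a_k\ge\inf_{f\in\mathcal F_k}\|f-\bar f\|^2\ge c\,k^{-p/(p-1)}.\tag{11}$$

Conversely, the index $k$ attaining $R(t)$ satisfies $k\le R(t)/t$ and $a_k\le R(t)$. Since $a_k$ is nonincreasing, (6) gives $a_k\le k^{-\alpha/(1-\alpha)+o(1)}$. As $\alpha/(1-\alpha)=\gamma/(\gamma-1)$, letting $p\uparrow\gamma$ in (11) proves the assertion about $a_k$.

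Finally, (2) and (6) give $\mathbf Ek_n\le n^{1-\alpha+o(1)}$. By (11) and Jensen's inequality,

$$\mathbf EJ(f_n)-J(\bar f)\ge\mathbf Ea_{k_n}\ge c\,(\mathbf Ek_n)^{-p/(p-1)}.$$

Letting $p\uparrow\gamma$ gives the lower bound $n^{-\alpha-o(1)}$, which matches (6). □
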